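# Failure of total unimodularity and size-independent rounding for the air traffic cell transmission model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Cao and Sun stated that the constraint matrix of the Large-Capacity Cell Transmission Model is totally unimodular, so that its linear relaxation has an integral optimum. We show that this is false. If every path meets at least two sectors and the horizon has at least four periods, the matrix is totally unimodular exactly when every sector is a single cell. We then prove a replacement that holds on every network. Suppose that each path makes at most $\Delta$ sector visits and that a feasible fractional solution holds no aircraft for more than $H$ periods. Then some integer schedule of no greater total travel time exceeds each capacity by $O(\sqrt{\Delta\log 2\mu}\,\log 2H)$, where $\mu=\min\{\Delta,H\}$, whatever the numbers of aircraft, paths, sectors and periods. An overload of $O(\Delta\log 2H)$ is attained in polynomial time. The first bound has the optimal order in $H$ for each fixed $\Delta\ge3$, and in $\Delta$ for each fixed $H$. For $\Delta\ge10$, with paths allowed to re-enter sectors, it is within a factor $O(\log^{3/2}2\mu)$ of optimal. When each sector receives at most $m$ visits, the worst-case overload is exactly $m-1$.

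*Keywords:* Air traffic flow management; Cell transmission model; Total unimodularity; Rounding; Discrepancy

## 1. Introduction

En route airspace is partitioned into *sectors*, and controller workload limits the number of aircraft that a sector may contain. When demand exceeds these limits, *Traffic Flow Management* (TFM) decides which aircraft must wait, where, and for how long. At the national scale these decisions form an integer program that is usually approached through its linear relaxation.

Bertsimas and Patterson (1998) formulated TFM with sector capacities in cumulative variables, proved it NP-hard, and observed that its relaxation is often integral in practice. Rios and Ross (2010) solved that model by Dantzig–Wolfe Decomposition. Sun and Bayen (2008) built an aggregate alternative, the *Large-Capacity Cell Transmission Model*, or CTM(L), and Sun et al. (2011) treated its relaxation by dual decomposition. Both studies met fractional solutions. Wei et al. (2013) attributed these to the solution method. Their main result (Theorem 2 of that paper) states that the constraint matrix is totally unimodular, so that an integer schedule attains the relaxed optimum without exceeding any capacity.

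When integrality fails, the size of the rounding error is a question of discrepancy. Lovász et al. (1986) reduced rounding to repeated choices of signs, and Bansal et al. (2022) used this approach in scheduling. For the prefixes of $k$ permutations of $n$ elements, Bohus (1990) obtained discrepancy $O(k\log n)$ and Spencer et al. (2001) obtained $O(\sqrt k\log n)$. Newman et al. (2012) showed that the logarithm is necessary. These bounds grow with the number of elements. More recently, Guo et al. (2026) proved the Komlós conjecture, and Karingula and Lovett (2026) simplified the proof. Combined with the reduction of Section 5.1 and a dyadic decomposition of time, that theorem gives overload $O(\sqrt\Delta\log^{3/2}2H)$, with $\Delta$ and $H$ as in the abstract. We know of no earlier overload guarantee for the CTM(L).

In this paper we refute the theorem of Wei et al. and determine, up to logarithmic factors, what can replace it. Our main result, Theorem 3, shows that a schedule costing no more than the relaxation always exists with overload $O(\sqrt{\Delta\log2\mu}\,\log2H)$, where $\mu=\min\{\Delta,H\}$. This replaces a factor $\sqrt{\log 2H}$ above by $\sqrt{\log2\mu}$, which gives the optimal order in $H$ for fixed $\Delta\ge3$. The proof combines the blocks of Bohus with a version of the Komlós theorem that tolerates adaptively chosen shifts. We also give polynomial algorithms with overloads $O(\Delta\log2H)$ and $m-1$, where $m$ is the largest number of visits to a sector, and prove hardness results for both.

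Section 2 recalls the model. Section 3 characterizes total unimodularity when every path meets two sectors and the horizon has at least four periods. Section 4 describes fractional solutions, and Section 5 proves the main result. Section 6 gives the lower bounds, and Section 7 concludes. Logarithms are to base 2.

## 2. CTM(L) and its mathematical formulation

### 2.1. The network

A *path* is a sequence of *cells* $0,\dots,N-1$, where $N$ depends on the path. The cells of all paths are partitioned into nonempty sectors. A *visit* is a maximal run of consecutive cells of one path in one sector. We write $\Delta$ for the largest number of visits on a path, $m_j$ for the number of visits to sector $j$, and $m=\max_jm_j$.

A network is *convex* if no path visits a sector twice. In that case $m_j$ is the number of paths through sector $j$. As in the formulation of Wei et al. (2013), only these incidences matter. We do not require an embedding in the plane.

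### 2.2. Dynamics and the integer program

Time runs over $t=0,\dots,T-1$. On each path, $x_k(t)$ counts the aircraft in cell $k$, and $u_k(t)$ counts those held there for another period. The others advance by one cell, or leave from the last cell. Omitting the path index and all terms with a negative index, define

$$
\begin{aligned}
D_k(t)&=x_k(t)-x_{k-1}(t-1)+u_{k-1}(t-1)-u_k(t-1),\\
G_k(t)&=u_k(t)-x_k(t).
\end{aligned}
$$

The *load* $L_j(t)$ is the sum of $x_k(t)$ over the cells of sector $j$. The *cost* is the total travel time, that is, the sum of all $x_k(t)$. The relaxation minimizes the cost subject to

$$D_k(t)=f_k(t),\qquad G_k(t)\le0,\qquad x,u\ge0, \tag{1}$$

$$L_j(t)\le v_j(t). \tag{2}$$

The releases $f_k(t)$ and capacities $v_j(t)$ are nonnegative integers, and $f_k(t)=0$ unless $k=0$ or $t=0$. The matrix $A$ of Wei et al. consists of the rows $\pm D_k(t)$, $G_k(t)$ and $L_j(t)$.

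A *schedule* is an integer solution of (1). Its *overload* is the largest amount by which it violates (2). The integer program asks for a cheapest schedule of overload zero. "Polynomial time" means polynomial in the dimensions of $A$, the encoding length of the input and the number of aircraft.

## 3. The totally unimodular property

### 3.1. An exact condition

The proof of Wei et al. relies on their Lemma 1, by which adding one row or column to another preserves total unimodularity in a matrix of full rank. This lemma is incorrect. Adding the first row of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ to the second creates an entry 2. The conclusion fails as well.

**Theorem 1.** *Suppose that every path meets at least two sectors and that $T\ge4$. Then $A$ is totally unimodular if and only if every sector consists of one cell.*

**Proof.** Suppose that every sector is one cell. Then the rows $L_j(t)$ are unit rows. Introduce variables $w_k(t)$ and consider the rows

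$$x_k(t)-w_{k-1}(t-1)-u_k(t-1),\qquad u_k(t)+w_k(t)-x_k(t).$$

Every column has at most one $+1$ and at most one $-1$, so this matrix is totally unimodular. Pivot on $w_k(t)$ in each row of the second kind, and delete the $w$ columns. What remains is the rows $D_k(t)$ and $G_k(t)$. Pivoting, deleting columns, and appending unit rows or negated rows all preserve total unimodularity (Schrijver, 1998, Chapter 19).

Conversely, let sector $j$ have at least two cells. If $A$ were totally unimodular, every uniquely solvable system made of rows of $A$ and unit rows, with integer right-hand side, would have an integer solution. We give a system that does not. Since every path meets two sectors, one of three cases occurs.

- **I.** Some path has cell $k$ in $j$ and cell $k+1$ outside $j$. Let $e$ be any other cell of $j$.
- **II.** Some path has cell $k-1$ outside $j$ and cell $k$ in $j$, and $j$ contains a cell $e$ of another path.
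- **III.** Some path has cell $k-1$ outside $j$ and cells $k,k+1$ in $j$.

Fix at zero all variables not listed in Table 1. By substitution, the rows set to 0 force exactly the displayed parametrization. The rows set to 1 then read $\alpha+\gamma=\beta+\gamma=\alpha+\beta=1$. The unique solution has $\alpha=\beta=\gamma=1/2$. □

**Table 1.** Systems with a unique, fractional solution.

| Case | Remaining variables | Rows set to 0 | Rows set to 1 |
|---|---|---|---|
| I | $x_k(0)=x_{k+1}(1)=u_{k+1}(1)=\alpha$; $x_k(1)=\beta$; $x_{k+1}(2)=\alpha+\beta$; $x_e(0)=u_e(0)=x_e(1)=\gamma$ | $D_{k+1}(1)$, $G_{k+1}(1)$, $D_{k+1}(2)$, $G_e(0)$, $D_e(1)$ | $L_j(0)$, $L_j(1)$, $x_{k+1}(2)$ |
| II | $x_{k-1}(0)=\alpha+\beta$; $x_k(1)=\alpha$; $u_{k-1}(0)=x_{k-1}(1)=x_k(2)=\beta$; $x_e(1)=u_e(1)=x_e(2)=\gamma$ | $D_k(1)$, $D_{k-1}(1)$, $D_k(2)$, $G_e(1)$, $D_e(2)$ | $L_j(1)$, $L_j(2)$, $x_{k-1}(0)$ |
| III | $x_{k-1}(0)=\alpha+\beta$; $x_k(1)=x_{k+1}(2)=\alpha$; $u_{k-1}(0)=x_{k-1}(1)=u_{k-1}(1)=x_{k-1}(2)=x_k(3)=\beta$; $x_k(2)=x_{k+1}(3)=\gamma$ | $D_k(1)$, $D_{k+1}(2)$, $D_{k-1}(1)$, $G_{k-1}(1)$, $D_{k-1}(2)$, $D_k(3)$, $D_{k+1}(3)$ | $L_j(2)$, $L_j(3)$, $x_{k-1}(0)$ |

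### 3.2. An instance without an integral optimum

Take three paths whose cells lie in the sectors

$$(\cdot,X,\cdot,Z),\qquad(\cdot,X,Y),\qquad(\cdot,\cdot,Y,Z),$$

where each dot is a sector of its own. Let all capacities be 1 and let $T=6$. Release one aircraft into the first cell of each path at time 0.

Without holding the cost is 11, but every two aircraft meet in a sector. At least two of them must therefore hold, and the integer optimum is at least 13. Holding half of each aircraft for one period in its first cell is feasible for the relaxation and costs 12.5. Hence no optimal solution of the relaxation is integral, whichever solver is used.

## 4. The form of the fractional solution

### 4.1. Trajectories

Let $z=(x,u)$ be feasible for the relaxation. On each path, define the cumulative counts

$$W_k(t)=\sum_{l\ge k}x_l(t)+\sum_{s<t}\bigl(x_{N-1}(s)-u_{N-1}(s)\bigr),\qquad 0\le k\le N.$$

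The values $W_0(t)$ and $W_k(0)$ are integers fixed by the releases, and $n=W_0(T-1)$ is the number of aircraft on the path. Summing (1) gives $W_{k+1}(t+1)=W_{k+1}(t)+x_k(t)-u_k(t)$. Therefore

$$x_k(t)=W_k(t)-W_{k+1}(t),\qquad W_{k+1}(t)\le W_{k+1}(t+1)\le W_k(t). \tag{3}$$

For $\theta\in(0,n]$, the *trajectory of level $\theta$* is in cell $k$ at time $t$ when $W_{k+1}(t)<\theta\le W_k(t)$. By (3), once released it either holds or advances one cell in each period, until it leaves.

All levels in $(a-1,a]$ have the same release time and release cell. We call them the trajectories of aircraft $a$. Choosing one trajectory for every aircraft gives a schedule, and integrating over all levels gives back $x$.

Let $H(z)$ be the largest number of holds in any trajectory, or 1 if there are no holds. Always $H(z)\le T$.

### 4.2. Rounding with a common threshold

The following lemma uses a common random threshold, as in the dependent rounding of Bertsimas et al. (1999).

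**Lemma 1.** *For every integer $q\ge1$, one can select $q$ trajectories of each aircraft, with repetition, so that giving them weight $1/q$ does not increase the cost and changes each $L_j(t)$ by less than $m_j/q$. The running time is polynomial, also in $q$.*

**Proof.** For $\xi\in[0,1)$, select on each path the levels $(r-\xi)/q$ for $r=1,\dots,qn$. Each aircraft receives $q$ of them. The selection replaces every cumulative count $W$ by $\lfloor qW+\xi\rfloor/q$, whose mean over $\xi$ is $W$. Thus some $\xi$ does not increase the cost. The selection changes only when some $qW+\xi$ reaches an integer, so polynomially many values of $\xi$ need testing.

All errors in the counts lie in $((\xi-1)/q,\xi/q]$. A visit contributes a difference of two counts to a load, and this difference changes by less than $1/q$. □

**Theorem 2.** *From any feasible solution of the relaxation, one can compute in polynomial time a schedule of no greater cost with $L_j(t)\le v_j(t)+m_j-1$ for all $j,t$.*

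**Proof.** Apply Lemma 1 with $q=1$. Each new load is an integer smaller than $v_j(t)+m_j$. □

In particular, the relaxation is exact when $m=1$.

## 5. The rounding method for large-scale networks

Theorem 2 is weak when many paths share a sector. The next bound does not depend on their number.

**Theorem 3.** *Let $z$ be feasible for the relaxation, let $H=H(z)$, and let $\mu=\min\{\Delta,H\}$.*

*(a) There is a schedule of cost at most that of $z$ whose loads all differ from those of $z$ by at most*

$$C\sqrt{\Delta\log2\mu}\,\log2H,$$

*where $C$ is an absolute constant.*

*(b) A schedule of cost at most that of $z$ whose loads all differ from those of $z$ by at most $96\Delta\log2H+1$ can be computed in polynomial time.*

*In particular, these quantities bound the overload.*

The theorem can also be used with hard capacities. Reduce every capacity by the bound for $H=T$, rounded up. If the reduced relaxation is feasible, rounding its optimum gives a schedule that respects the original capacities and costs no more than that optimum.

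### 5.1. Rearrangement as a signing problem

Let $F$ be a matrix with entries in $\{-1,0,1\}$. Its rows are indexed by a *group* $g$ and a *position* $p\in\{1,\dots,H\}$. Put $F_{(g,0),a}=0$. Column $a$ has an *event* at $(g,p)$ if $F_{(g,p),a}-F_{(g,p-1),a}\ne0$, and this difference is the *coefficient* of the event.

**Lemma 2.** *Suppose that every column of $F$ has at most $K\ge1$ events, and let $\nu=\min\{K,H\}$.*

*(a) Some vector $y$ of signs has $\|Fy\|_\infty=O(\sqrt{K\log2\nu}\,\log2H)$.*

*(b) A vector $y$ of signs with $\|Fy\|_\infty\le16K\log2H$ can be found in polynomial time.*

**Proof of Theorem 3 from Lemma 2.** We use the halving argument of Lovász et al. (1986). Apply Lemma 1 with $q$ the least power of two that is at least $m$. This changes every load by less than 1.

While $q>1$, pair the $q$ trajectories of each aircraft. For each pair $(\gamma,\gamma')$ form a column whose entry in row $(j,t)$ is

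$$\mathbf 1[\gamma\text{ is in }j\text{ at }t]-\mathbf 1[\gamma'\text{ is in }j\text{ at }t].$$

Cut the horizon into windows of $H$ periods, repeating the last period to fill the last window. A group is a sector together with a window.

We claim that each column has at most $6\Delta$ events. An event at a position $p>1$ requires one of the two trajectories to enter or leave a visit, which accounts for at most $4\Delta$ events. An event at $p=1$ is a nonzero entry at the start of a window. It requires $\gamma$ and $\gamma'$ to be on opposite sides of one end of a visit to the sector. They start together and each holds at most $H$ times, so for a given end this is possible only during $H$ consecutive periods. These contain at most one window start. This accounts for at most $2\Delta$ further events.

Take signs $y$ from Lemma 2 with $K=6\Delta$. Keep $\gamma$ when the sign is $+1$ and $\gamma'$ otherwise, and double the weights. The loads change by $Fy/q$. Replacing $y$ by $-y$ negates the change in cost, so we may assume that the cost does not increase.

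Halve $q$ and repeat. At $q=1$ we have a schedule. The factors $1/q$ over all rounds sum to less than 1, which gives both bounds. □

### 5.2. Stages and the polynomial algorithm

We adapt the blocks of Bohus (1990) so that every group advances at its own pace. Initially all columns are *live*, and they are retired one at a time. Let $U$ be the set of live columns, and let $n_g$ be the number of their events in group $g$.

Fix integers $\beta,R\ge2$, and put

$$B=\beta K,\qquad s^*=\max\{1,\lceil\log H/\log R\rceil\}.$$

The *stage* of $g$ is the least $s\in\{0,\dots,s^*-1\}$ with $n_g\ge BHR^{-s}$, or $s^*$ if there is no such $s$. Stages never decrease.

When $g$ begins a stage $s\ge1$, list its live events in order of position. Cut the list into *blocks* of $BR$ events, the last of which may be shorter. These blocks stay fixed throughout the stage.

The *form* of a set of events maps a vector $d$ to the sum, over those events, of the coefficient times the entry of $d$ in the event's column. For a run of consecutive events in the list, the coefficients of any one column telescope. Hence:

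$$\text{the form of a run has all coefficients in }[-2,2]. \tag{4}$$

Call $d$ *admissible* if it is supported on $U$ and satisfies the following equations:

- for each group in stage 0, all $H$ of its rows vanish on $d$;
- for each group in a later stage, the form of each full block vanishes on $d$.

A group in stage 0 has $H\le n_g/B$ equations. At the beginning of stage $s\ge1$ we have $n_g<BHR^{1-s}$, so there are fewer than $HR^{-s}$ full blocks. If $s<s^*$, this is at most $n_g/B$ throughout the stage. If $s=s^*$, there are no full blocks. Since $\sum_gn_g\le K|U|$,

$$\text{there are at most }|U|/\beta\text{ equations.} \tag{5}$$

Suppose that $y$ is a sum of steps, each admissible when it is taken. Let $y^{g,s}$ be the sum of the steps taken while $g$ is in stage $s$. On such steps, row $(g,p)$ equals the form of the listed events with position at most $p$. These events make up some full blocks, which contribute zero, and an initial part of one further block. Write $\Phi_{g,s,p}$ for the form of that part. Stage 0 contributes nothing, so

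$$(Fy)_{(g,p)}=\sum_{s=1}^{s^*}\Phi_{g,s,p}(y^{g,s}), \tag{6}$$

where skipped stages contribute zero.

**Proof of Lemma 2(b).** Take $\beta=R=2$ and run Algorithm 1.

**Algorithm 1.** Signing by stages

```
1: Set y = 0 and make all columns live
2: while some column is live do
3:    Update the stages and blocks
4:    Find a nonzero admissible vector d
5:    Move y along d until a live entry is +1 or -1
6:    Retire that column
7: end while
```

Line 4 is possible by (5). A move in line 5 may have length zero. Choose $d$ as an integer vector of polynomial encoding length. Each move then adds only polynomially many bits to a common denominator of $y$, so the running time is polynomial.

The vector $y$ stays in the cube, so all entries of $y^{g,s}$ lie in $[-2,2]$. A block involves at most $BR=4K$ columns. By (4), each term of (6) is at most $16K$ in absolute value. Finally, $s^*\le\log2H$. □

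### 5.3. The square-root bound

To improve the dependence on $K$, we fix all directions first and choose the step lengths afterwards. Each step shifts the entries that are still live, so the signs must be chosen in response to these shifts. The following lemma, proved in Appendix A, permits this.

**Lemma 3.** *Fix vectors $w_1,\dots,w_n$ of Euclidean norm at most 1. There is a rule that chooses $\varepsilon_i\in\{-1,1\}$ from $\tau_1,\dots,\tau_i$ alone such that, for all $\tau_1,\dots,\tau_n\in[-\frac12,\frac12]$,*

$$\Bigl\|\sum_i(\varepsilon_i-\tau_i)w_i\Bigr\|_\infty\le40.$$

**Proof of Lemma 2(a).** Take $\beta=2^{15}$ and $R=2\nu$.

*Dyadic forms.* Divide the events of each block into classes by position, and number the classes in order. There are at most $h=\min\{BR,H\}$ classes. To each dyadic interval of class numbers associate the form of its events. Put $\Lambda=1+\lfloor\log h\rfloor$. Every event lies in at most $\Lambda$ dyadic intervals, and every $\Phi_{g,s,p}$ is a sum of at most $\Lambda$ dyadic forms.

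*Directions.* We use projections of coordinate vectors, as in the Gram–Schmidt walk of Bansal et al. (2018). Given $U$, let $Z$ be the matrix of the dyadic forms of all current blocks, restricted to $U$. By (4), each column of $Z$ has squared norm at most $4K\Lambda$. Hence at most $|U|/\beta$ squared singular values of $Z$ exceed $4K\Lambda\beta$.

Let $E$ be the space of admissible vectors orthogonal to the corresponding right singular vectors. By (5), $\dim E\ge(1-2/\beta)|U|$. The orthogonal projection $P$ onto $E$ therefore has $P_{ii}\ge1-2/\beta$ for some $i\in U$. The vector $d=Pe_i/P_{ii}$ is admissible and has $d_i=1$ and $\|d\|_2^2=1/P_{ii}$. Consequently

$$\|d-e_i\|_2^2\le\frac2{\beta-2},\qquad\|Zd\|_2^2\le8K\Lambda\beta. \tag{7}$$

Retire column $i$, update the stages, and repeat. No signs have been chosen so far.

Renumber the columns $1,\dots,n$ in order of retirement. Write $d^i$ and $Z^i$ for the vector and matrix of step $i$. Then $d^i$ is supported on $\{i,\dots,n\}$, and $d^i_i=1$. Define

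$$w_i=\Bigl(80(d^i-e_i),\ \frac{Z^id^i}{4\sqrt{K\Lambda\beta}}\Bigr).$$

The second component has one coordinate for every dyadic form of every stage of every group. It is zero on the forms that are not current at step $i$. By (7), each component has squared norm at most $1/2$, so $\|w_i\|_2\le1$.

*Step lengths.* Having chosen $\lambda_1,\dots,\lambda_{i-1}$, put

$$\pi_i=\sum_{l<i}\lambda_ld^l_i,$$

and let $\tau_i$ be the point of $[-\frac12,\frac12]$ nearest to $\pi_i$. Obtain $\varepsilon_i$ from Lemma 3 and set $\lambda_i=\varepsilon_i-\tau_i$. At the end, $\|\sum_l\lambda_lw_l\|_\infty\le40$.

Coordinate $i$ of the first component of this sum is exactly $80\pi_i$. Thus $|\pi_i|\le1/2$, and $\tau_i=\pi_i$ for every $i$. It follows that $y=\sum_l\lambda_ld^l$ has $y_i=\lambda_i+\pi_i=\varepsilon_i$, so $y$ is a vector of signs.

The second component shows that every dyadic form of stage $s$ of group $g$ has absolute value at most $160\sqrt{K\Lambda\beta}$ on $y^{g,s}$. By (6),

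$$\|Fy\|_\infty\le160\,s^*\Lambda\sqrt{K\Lambda\beta}.$$

Whether $\nu=H$ or $\nu=K$, we have $h\le2\beta\nu^2$, so $\Lambda=O(\log2\nu)$. Also $s^*\le1+\log H/\log2\nu$. Therefore $s^*\Lambda=O(\log2H)$, and the bound follows. □

This completes the proof of Theorem 3. A column in Section 5.1 has at most $2T$ nonzero entries, so the Komlós theorem also gives overload $O(\sqrt T)$ directly. That bound is the better one when $\Delta$ is close to $T$.

## 6. Lower bounds

In this section every aircraft is released into the first cell of its path, called its *origin*. Its *delay* is its contribution to the cost minus the number of cells on its path. A capacity that is not specified equals the total number of aircraft, so it never binds.

### 6.1. The threshold $m-1$

Our construction extends the encoding of graph colouring by crossing paths that is used in packet routing (see Busch et al., 2006).

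**Theorem 4.** *Fix an integer $m\ge2$ and a constant $\rho\ge1$. Consider convex networks with at most $m$ paths through each sector, all capacities equal to 1, and a feasible integer program.*

*(a) In some such instance, every schedule of overload at most $m-2$ has total delay greater than $\rho$ times that of the relaxed optimum.*

*(b) Unless P = NP, no polynomial algorithm always finds a schedule of overload at most $m-2$ whose total delay is at most $\rho$ times that of the integer optimum.*

**Proof.** Let $\Gamma$ be a graph with $n$ vertices and chromatic number $\chi$, and put $J=\lceil\rho n^2\rceil+1$. Give each vertex a path and one aircraft, released at time 0. Each path consists of an origin followed by $J$ rounds. A round has one cell for every $m$-clique $Q$ of $\Gamma$, in a fixed order. In each round, the cells for $Q$ on the paths of the members of $Q$ form one sector. Every other cell is a sector of its own.

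Let $N$ be the common path length, and put $T=N+J$. An aircraft with $h$ holds has delay $\min\{h,J\}$. Using the colours $0,\dots,\chi-1$ of a proper colouring as numbers of holds at the origin gives a feasible schedule of total delay at most $n\chi$.

Now take a schedule with overload at most $m-2$ and total delay less than $J$. All aircraft finish, and there is a round in whose cells no aircraft holds. Let $\delta_a$ be the number of holds of aircraft $a$ before that round. If $\delta$ were constant on an $m$-clique, its sector would have load $m$. Thus $\delta$ is a colouring with no monochromatic $m$-clique, and $\sum_a\delta_a$ is at most the total delay.

(a) Let $\Gamma$ be complete, with $n=q(m-1)$ and $q-1>\rho(m-1)$. Each colour is used at most $m-1$ times. Hence overload at most $m-2$ forces total delay at least $n(q-1)/2$, a number smaller than $J$. Spreading every aircraft uniformly over $0,\dots,m-1$ holds at the origin is feasible for the relaxation, and has total delay $n(m-1)/2$.

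(b) The algorithm would return total delay at most $\rho n\chi<J$. The half of the vertices with smallest $\delta_a$ then uses at most $2\rho\chi+1$ colours. Removing these vertices and repeating partitions $\Gamma$ into $O(\chi\log n)$ classes without $m$-cliques.

In a graph with no $m$-clique and at least $r^{m-1}$ vertices, an independent set of size $r$ can be found in polynomial time. Indeed, recurse into the neighbourhood of a vertex of degree at least $r^{m-2}$ if there is one, and otherwise choose greedily. By repeated removal of such sets, each class can be properly coloured with $O(n^{1-1/(m-1)}\log n)$ colours.

This approximates $\chi$ within $O(n^{1-1/(m-1)}\log^2n)$. But approximation within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007). □

### 6.2. Dependence on visits and holding

We nest a small instance inside its own time slots. Such nesting is familiar from machine minimization (Chuzhoy et al., 2004; Chuzhoy and Naor, 2006). Here aircraft may also hold en route or pass through closed sectors at the price of a small overload. We exclude both by making many copies share a *gate* sector.

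**Theorem 5.** *In each case below there is an instance with at most $\Delta$ visits per path and an optimal fractional solution $z$ with $H(z)\le H$, such that every schedule of cost at most that of $z$ has at least the stated overload.*

*(a) For $\Delta=3$ and $H\ge2$, the overload is at least $\frac12\lfloor\log H\rfloor$. The network is convex.*

*(b) For $\Delta\ge10$ and $H\ge1$, the overload is at least*

$$\frac{\sqrt\Delta}{13}\Bigl(1+\frac{\log H}{\log\Delta}\Bigr).$$

*Paths may re-enter sectors, but for $H=1$ the network can be taken convex.*

**Proof.** A *gadget* has slots $0,\dots,b-1$, some of them marked as *tests*, and patterns $P_1,\dots,P_n\subseteq\{0,\dots,b-2\}$. We require that each test lies in exactly one of $P_a$ and $P_a+1$ for every $a$. The gadget has *gain* $\eta$ if every choice of $P_a$ or $P_a+1$, for all $a$, covers some test at least $n/2+\eta$ times.

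The first gadget has $b=2$, $n=1$ and $P_1=\{0\}$, and both slots are tests. Its gain is $1/2$.

For the second, let $n\ge2$ be a power of two. Let $h_0,\dots,h_{2n-1}$ be the rows of a Hadamard matrix of order $n$ and their negatives. Put $b=4n+1$, and let the odd slots be the tests. For each $r$, put $2r+1$ in $P_a$ if $h_{ra}=1$, and put $2r$ in $P_a$ otherwise. Encode the choice of $P_a$ by $\varepsilon_a=1$ and that of $P_a+1$ by $\varepsilon_a=-1$. Test $2r+1$ is then covered $(n+h_r\cdot\varepsilon)/2$ times. By orthogonality some $r$ has $h_r\cdot\varepsilon\ge\sqrt n$, so the gain is $\sqrt n/2$.

*The instance.* Fix a gadget and a depth $\ell$ with $\ell n$ even. Build a tree of time intervals whose root has $b^\ell$ periods and starts at time 2. An interval longer than one period is divided into $b$ equal slots, and its tests are its children. The leaves are single periods.

A *type* $\phi$ is an inner node together with a pattern $P_a$. Let $\sigma_\phi$ be the slot length of that node. There are $\kappa$ *copies*, where $\kappa$ is even and exceeds $\ell\eta\sum_\phi\sigma_\phi^2$. Each copy has one path and one aircraft of each type, released two periods before its node starts.

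The path consists of an origin, a gate cell, and stretches $0,\dots,b-2$ of $\sigma_\phi$ cells each. Sectors and capacities are as follows.

- Stretches with index in $P_a$ belong to the *test sector* of the copy. It has capacity $\ell n/2$ at every leaf.
- The $\kappa$ gate cells of type $\phi$ form one sector. It has capacity $\kappa/2$ in the period after the release, and capacity 0 in the next $\sigma_\phi-1$ periods.
- Each origin and each remaining stretch is a sector of its own.

Take $T$ so large that an aircraft with at most $\sigma_\phi+1$ holds finishes.

Call an aircraft *early* if it never holds. Call it *late* if it holds exactly $\sigma_\phi$ times, all at its origin. It then occupies the test sector during the slots $P_a$ or $P_a+1$ of its node, respectively.

Let $z$ make every aircraft half early and half late. Each of the $\ell$ ancestors of a leaf contributes $n/2$ to the load there, so $z$ is feasible. In any feasible fractional solution, the gate forces mass at least $\kappa/2$ of type $\phi$ to hold at least $\sigma_\phi$ times at the origin. Thus $z$ is optimal, with total delay $\sum_\phi\kappa\sigma_\phi/2$ and $H(z)=b^{\ell-1}$.

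*The overload.* Suppose that a schedule costs no more than $z$ and has overload less than $\ell\eta$. At least $\kappa/2-\sigma_\phi\ell\eta$ aircraft of type $\phi$ hold at least $\sigma_\phi$ times at the origin.

Define the *excess* of such an aircraft as its delay minus $\sigma_\phi$, and that of any other aircraft as its delay. The excess is a nonnegative integer, and it vanishes only for early or late aircraft. The total excess is at most $\ell\eta\sum_\phi\sigma_\phi^2<\kappa$. Hence in some copy every aircraft is early or late.

In that copy, descend from the root, always entering a test covered at least $n/2+\eta$ times by the aircraft of the current node. The leaf reached has load at least $\ell n/2+\ell\eta$, a contradiction.

*Parameters.* For (a), use the first gadget and the largest even $\ell$ with $2^{\ell-1}\le H$. Each path visits three distinct sectors, and $\ell\ge\lfloor\log H\rfloor$.

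For (b), use the second gadget and the largest power of two $n$ with $4n+2\le\Delta$. Then $n\ge\Delta/10$ and $b\le\Delta$, and each path has at most $4n+2$ visits. Taking $\ell=1+\lfloor\log H/\log b\rfloor$ gives $\ell\ge\frac12(1+\log H/\log\Delta)$, and the bound follows.

If $H=1$, then $\ell=1$. In each copy, split the test sector into one sector for each $r$, containing its cells from stretches $2r$ and $2r+1$, with capacity $n/2$ in slot $2r+1$. The network is now convex, and the argument is unchanged. □

Thus the worst-case overload is $\Theta(\log2H)$ for each fixed $\Delta\ge3$ as $H$ grows, and $\Theta(\sqrt\Delta)$ for each fixed $H$ as $\Delta$ grows. Both statements hold on convex networks. For all $\Delta\ge10$ and $H\ge1$, the ratio between Theorem 3(a) and Theorem 5(b) is $O(\log^{3/2}2\mu)$.

### 6.3. A computational barrier

For $\Delta=3$, Theorem 3(b) gives overload $O(\log T)$ in polynomial time. Conditionally, no other formulation or algorithm does much better. We use the Exponential Time Hypothesis (ETH) in the following equivalent form: for some $\epsilon_0>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{\epsilon_0s})$ (Impagliazzo et al., 2001).

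**Theorem 6.** *Assume ETH. No polynomial algorithm finds, on every convex instance with $\Delta=3$, large $T$ and a feasible integer program, a schedule of overload at most $\log T/(2\log\log T)$. This holds even with no restriction on the cost.*

**Proof.** Take a formula with $s$ clauses of three literals each, and put $b=6s$. Among $b$ slots, give each variable a "true" interval and a "false" interval. Each interval has one slot for every occurrence of the variable.

A variable job must occupy one of its two intervals. A clause job must choose one of its literals and occupy that occurrence's slot in the interval that would make the literal false. The jobs can be placed without covering a slot twice exactly when the formula is satisfiable.

Nest this arrangement to depth $\ell$ as in Theorem 5, with every slot as a child, and put $T=b^\ell+2$. A type is an inner node together with a job. Make $\kappa$ copies, where $\kappa$ is $2\ell T$ times the number of types. Each copy has one path and one aircraft of each type, released at time 0.

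The path has an origin, a gate cell, and as many cells in the test sector of its copy as the scaled length of its job. Test sectors have capacity $\ell$ at all times. The copies of a type share one gate sector, of capacity 0 except in periods immediately before an allowed start of the job. They also share one origin sector, of capacity 0 from the last such period onward.

If the formula is satisfiable, each depth contributes at most 1 to each test load, so the integer program is feasible.

Suppose that it is unsatisfiable and that some schedule has overload less than $\ell$. Fewer than $\kappa$ aircraft ever occupy a sector while its capacity is 0, so some copy has none. In that copy every aircraft enters the test sector at an allowed start and stays at least for the length of its job. At every node some slot is covered twice. Descending through these slots gives load at least $2\ell$, a contradiction.

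Fix $\epsilon>0$ and take $\ell=\lceil\epsilon s/\log s\rceil$. The instance has size $b^{O(\ell)}=2^{O(\epsilon s)}$, and $\log T/\log\log T=(1+o(1))\ell$. Running the supposed algorithm for its time bound and checking its output would decide 3-SAT in time $2^{O(\epsilon s)}$. For small $\epsilon$ this contradicts ETH. □

## 7. Conclusion

The CTM(L) relaxation need not have an integral optimum, even with three aircraft and constant capacities. Its optimal cost can nevertheless always be matched by a schedule whose overload is independent of the size of the system, for given $\Delta$ and $H$. The worst-case overload is exactly $m-1$ in terms of sector sharing. It has order $\log2H$ for fixed $\Delta\ge3$ and order $\sqrt\Delta$ for fixed $H$.

A factor $O(\log^{3/2}2\mu)$ remains open when both parameters grow, and the joint lower bound uses paths that re-enter sectors. Theorem 3(a) is an existence result. Our constants are large, and we have not tested the algorithms on traffic data.

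## Appendix A

In this appendix we prove Lemma 3. With all $\tau_i=0$ it is the Komlós theorem of Guo et al. (2026), up to the constant. The splitting argument below is that of Karingula and Lovett (2026), and the initial density comes from Smirnov and Vershynin (2026). We add only the observation that, with different constants, the induction tolerates the shifts $\tau_i$.

Let $X=\mathbb R^q\times\{0,1\}^e$, with Lebesgue measure times counting measure, and regard $X$ as a subset of $\mathbb R^{q+e}$. Vectors in $\mathbb R^q$ act by translating the first $q$ coordinates. For a probability density $\rho$ on $X$, put

$$V_\rho(w)=\tfrac12\int|\rho(x+w)-\rho(x)|\,dx.$$

**Claim.** *Let $\rho$ have mean $\bar x$ and vanish outside a compact set $S$. Suppose that $V_\rho(5w_i)\le1/5$ for $i=1,\dots,n$. Then each $\varepsilon_i$ can be chosen from $\tau_1,\dots,\tau_i$ so that*

$$\bar x+\sum_i(\varepsilon_i-\tau_i)w_i\in\operatorname{conv}S.$$

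We use induction on $n$, for all $e$ at once. For $n=0$, the mean lies in $\operatorname{conv}S$. For $n\ge1$, put $v=\frac52w_n$ and define

$$\rho'(x,0)=\tfrac12\max\{\rho(x+v),\rho(x-v)\},\qquad\rho'(x,1)=\tfrac12\min\{\rho(x+v),\rho(x-v)\}.$$

This is a probability density on $X\times\{0,1\}$. It vanishes outside the compact set

$$S'=\bigl(((S-v)\cup(S+v))\times\{0\}\bigr)\cup\bigl(((S-v)\cap(S+v))\times\{1\}\bigr).$$

Its mean is $(\bar x,b)$, where $b=\frac12(1-V_\rho(2v))\ge2/5$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $V_{\rho'}(5w_i)\le V_\rho(5w_i)$.

Use the rule for $\rho'$ in the first $n-1$ rounds. It gives

$$(\zeta,b)\in\operatorname{conv}S',\qquad\zeta=\bar x+\sum_{i<n}(\varepsilon_i-\tau_i)w_i.$$

Write $(\zeta,b)$ as a convex combination of points of $S'$. Those with last coordinate 1 have total weight $b$. For each point $(x,0)$, one of $x\pm v$ lies in $S$. For each point $(x,1)$, the whole segment from $x-v$ to $x+v$ lies in $\operatorname{conv}S$. Hence there is a number $c$ with $|c|\le1-b$ such that

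$$\zeta+\lambda w_n\in\operatorname{conv}S\quad\text{for all }\lambda\in I=\bigl[\tfrac52(c-b),\ \tfrac52(c+b)\bigr].$$

The interval $I$ has length $5b\ge2$. Its left end is at most $\frac52(1-2b)\le\frac12$, and its right end is at least $-\frac12$.

Let $|\tau_n|\le\frac12$ be given. If $1-\tau_n$ does not exceed the right end of $I$, it lies in $I$, because it is at least $\frac12$. Otherwise the left end of $I$ is below $-1-\tau_n$, which is at most $-\frac12$, so $-1-\tau_n\in I$. In either case some sign has $\varepsilon_n-\tau_n\in I$. This proves the claim.

Finally, take $e=0$, $S=[-40,40]^q$ and $\rho=\psi^2$, where

$$\psi(x)=\prod_{l=1}^q40^{-1/2}\cos(\pi x_l/80)\quad\text{on }S,$$

and $\psi=0$ elsewhere. The function $\psi$ is Lipschitz and has $L^2$ norm 1, and $\rho$ has mean zero. The partial derivatives of $\psi$ are orthogonal in $L^2$, and each has norm $\pi/80$. By the Cauchy–Schwarz inequality,

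$$V_\rho(w)\le\|\psi(\cdot+w)-\psi\|_{L^2}\le\|\partial_w\psi\|_{L^2}=\frac{\pi\|w\|_2}{80}.$$

For $\|w\|_2\le5$ this is less than $1/5$. The claim now gives Lemma 3. □
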